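\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.} }
\newcommand{\eop}{\hfill$\blacksquare$}

\title{Partition-based moving horizon estimation on all lifts of a linear network: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

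\begin{document}
\maketitle

\begin{abstract}
In the estimator PMHE1 of Farina, Ferrari-Trecate and Scattolini, each part of a partitioned discrete-time linear system sends a revised window of state estimates, once per sample, to the parts that it drives. The same local estimators can be run on any \emph{lift} of the plant, i.e., any finite network assembled from copies of its subsystems with the same local wiring. We determine when they can be tuned to converge on all lifts with common constants, allowing weights that are correlated along the window and an initial penalty of filtering type. The condition is that a linear matrix inequality, which does not involve the horizon, be feasible at each point of the closed unit disc. When it holds, convergence is exponential and robust under arbitrary closed convex constraints on states and disturbances. When it fails, no estimator with the same links and timing has a gain that is bounded over the lifts, whatever its messages. Stagewise weights are characterized in the same way by lifts whose wiring changes in time. The original initial penalty can be kept if the subsystems have autonomous zero dynamics.
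\end{abstract}

\section{Introduction}

In partition-based estimation each subsystem of a large plant reconstructs its own state from local measurements and from messages of its neighbors. The available guarantees can be grouped by the communication they use. With one exchange per sample, there are small-gain tests for Luenberger-type estimators \cite{RFSF} and conditions for the boundedness of distributed Riccati recursions \cite{FC,DMRE}. Small-gain conditions for the detectability of large networks are given in \cite{GSM}. With several exchanges per sample, iterative moving horizon schemes can approach the centralized estimate \cite{SM,LBQY}. Each of these estimation results concerns one particular scheme. Exact existence conditions are known for a different problem, in which every node estimates the whole state of one fixed plant \cite{PM}.

Moving Horizon Estimation (MHE) is attractive because it can use constraints \cite{RRL}. The non-iterative, neighbor-to-neighbor algorithm PMHE1 was introduced in \cite{FFS10} and corrected in \cite{FFS24}. The corrected analysis needs a matrix inequality to have a bounded solution and a further matrix to be Schur. Its explicit test \cite[Lemma~1]{FFS24} is a small-coupling condition. Constraints on the disturbances had to be given up.

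A subsystem running PMHE1 never learns which network it belongs to. A tuning for a ring of two subsystems, for instance, defines an estimator on a ring of two thousand. This suggests a question: \emph{for which subsystems does one tuning work on all networks built from them with the same local wiring, and could another estimator using the same links succeed where PMHE1 cannot?}

Theorem~\ref{th:main} answers this for every partitioned linear system. The class of tunings is larger than in \cite{FFS24} in two respects: the weights may be correlated along the window, and the initial penalty is of filtering type. A suitable tuning exists if and only if a family of linear matrix inequalities (LMIs), indexed by the closed unit disc, is feasible. Otherwise no estimator with the same links and timing has a uniformly bounded gain, even if it is nonlinear, knows the whole network and forwards all raw measurements. The construction also restores disturbance constraints. Theorem~\ref{th:original} gives conditions under which the optimization problem of \cite{FFS24} can be used unchanged. Proposition~\ref{prop:example} exhibits subsystems for which this problem can be tuned for any coupling strength, while the test of \cite{FFS24} and time-invariant local observers that exchange only current estimates have a finite margin. To our knowledge, no necessary and sufficient condition of this kind was available.

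Several ingredients come from elsewhere. Multipliers on the edges of a network are used in \cite{LCD}. The two parts of Theorem~\ref{th:main} parallel the exactness of frequency-dependent and of constant scalings in robust control \cite{PT,Sh}, although here the multipliers are also needed inside the disc. Graph covers explain the limits of message passing for static quadratic problems in \cite{RT}. Our weights are Berezin--Toeplitz operators \cite{Be}, and Lemma~\ref{lem:window} follows the wave-packet proof of G\aa rding's inequality \cite{CF}. The approximation of unitary matrices by permutations in the converse is an elementary case of a phenomenon studied in \cite{LS}.

\medskip\noindent\textbf{Notation.} $B^H$ is the conjugate transpose of $B$, $\|B\|$ its spectral norm, $\|B\|_F$ its Frobenius norm and $\rho(B)$ its spectral radius. We write $\|z\|_X^2=z^HXz$, and $(z_1,\dots,z_s)$ is a column vector. As in \cite{FFS24}, a star marks the block-diagonal part of a system matrix.

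\section{Partitioned systems and their lifts}

Consider $M$ subsystems with collective state $\bx_t=(x^{[1]}_t,\dots,x^{[M]}_t)$ and equations
\[
x^{[i]}_{t+1}=A^{[i]}x^{[i]}_t+\tilde A^{[i]}\bx_t+w^{[i]}_t,\qquad
y^{[i]}_t=C^{[i]}x^{[i]}_t+\tilde C^{[i]}\bx_t+v^{[i]}_t,
\]
where $x^{[i]}_t\in\mathbb R^{n_i}$ and each subsystem has its own unknown disturbances. The blocks $A_{ij}$, $C_{ij}$ of $\tilde A^{[i]}$, $\tilde C^{[i]}$ vanish for $j=i$. If one of them is nonzero, then $(j,i)$ is an edge and $j$ is a neighbor of $i$.

We group the coupling terms into finitely many \emph{channels}. Channel $c$ delivers to a subsystem $i(c)$ a signal $u_c=G_c\bx$ that depends only on the neighbors of $i(c)$, and
\[
\tilde A^{[i]}=\sum_{i(c)=i}F_cG_c,\qquad \tilde C^{[i]}=\sum_{i(c)=i}D_cG_c .
\]
The two main choices are \emph{edge channels}, one for each edge, and \emph{node channels}, one for each subsystem. The theorems hold for any choice. Put $\bA^*=\diag(A^{[i]})$ and $\bC^*=\diag(C^{[i]})$. Stacking the channels gives $\tilde\bA=\bF\bG$ and $\tilde\bC=\bD\bG$, where $\bF$ and $\bD$ have one diagonal block per subsystem.

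\begin{definition}
A \emph{lift} consists of a finite set of replicas $\alpha$ and of one permutation $\pi_c$ of this set for each channel. Its equations are
\[
\bx^\alpha_{t+1}=\bA^*\bx^\alpha_t+\bF\mathbf u^\alpha_t+\mathbf w^\alpha_t,\qquad
\mathbf y^\alpha_t=\bC^*\bx^\alpha_t+\bD\mathbf u^\alpha_t+\mathbf v^\alpha_t,\qquad
u^\alpha_{c,t}=G_c\bx_t^{\pi_c(\alpha)}.
\]
In a \emph{switching lift} the permutations may depend on $t$. Its graph contains every edge between subsystems that is present at some time.
\end{definition}

The plant itself is the lift with one replica. With edge channels and a connected graph, the lifts are the finite graph covers: each copy of a subsystem has the same types of incoming and outgoing links as the original. Vectors without a replica index are stacked over the whole lift.

\section{The moving horizon algorithm}

\subsection{Transmission of information}

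In Model~1 of \cite{FFS24}, a measurement taken at time $k$ is first used at time $k+1$, and information then crosses one edge per sample. The following definition keeps these restrictions and no others.

\begin{definition}\label{def:est}
A \emph{distributed estimator} on a lift computes the estimate of each subsystem's state at time $t$ as a Borel function of measurements. It may use the measurement of a subsystem at time $k$ only if a directed path of length at most $t-1-k$ leads from that subsystem to the estimated one. It has \emph{gain} $\Gamma$ if, for all initial states and disturbances,
\begin{equation}\label{eq:gain}
\sum_{t\ge0}\|\bx_t-\hat\bx_t\|^2\le\Gamma^2\Big(\|\bx_0\|^2+\sum_{t\ge0}\big(\|\mathbf w_t\|^2+\|\mathbf v_t\|^2\big)\Big).
\end{equation}
\end{definition}

\subsection{The local estimation problems}

Let $\hat x_{k/t}$ denote the estimate of $x_k$ computed at time $t$, and let $\mathbf e_{k/t}=\bx_k-\hat\bx_{k/t}$. Fix a horizon $N$ and arbitrary initial guesses $\hat\bx_{k/N-1}$, $0\le k<N$. At time $t\ge N$, subsystem $i$ of replica $\alpha$ forms for each of its channels
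\[
\tilde u_{c,k}=G_c\hat\bx^{\pi_c(\alpha)}_{k/t-1},\qquad k=t-N,\dots,t-1.
\]
In a switching lift, $\pi_c$ is here the permutation of time $k$. The subsystem then minimizes
\begin{equation}\label{eq:cost}
\|\hat x_{t-N}-\bar x_{t-N}\|^2_{P^{[i]}}
+\sum_{i(c)=i}\|(\hat d_{c,t-1},\dots,\hat d_{c,t-N})\|^2_{W_c}
+\kappa\sum_{k=t-N}^{t-1}\big(\|\hat w_k\|^2+\|\hat v_k\|^2\big)
\end{equation}
subject to
\begin{equation}\label{eq:constr}
\begin{aligned}
\hat x_{k+1}&=A^{[i]}\hat x_k+\textstyle\sum_{i(c)=i}F_c(\tilde u_{c,k}+\hat d_{c,k})+\hat w_k,&\quad \hat w_k&\in\mathbb W_i,\\
y_k&=C^{[i]}\hat x_k+\textstyle\sum_{i(c)=i}D_c(\tilde u_{c,k}+\hat d_{c,k})+\hat v_k,& \hat v_k&\in\mathbb V_i,
\end{aligned}
\end{equation}
and to $\hat x_{t-N},\dots,\hat x_t\in\mathbb X_i$. The three sets are closed and convex, and may differ between replicas. The free variables $\hat d_{c,k}$ account for the errors of the neighbors. They keep the true trajectory feasible when the disturbances are constrained.

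The initial penalty is of \emph{smoothing} type if $\bar x_{t-N}=\hat x_{t-N/t-1}$, as in \cite{FFS24}. It is of \emph{filtering} type, cf.\ \cite{RRL}, if $\bar x_k=\hat x_{k/k}$ for $k\ge N$ and $\bar x_k=\hat x_{k/N-1}$ for $k<N$.

A \emph{tuning} is a choice of $N$, of $\kappa>0$ and of real positive definite matrices $P^{[i]}$ and $W_c$. It is the same at all times, in all replicas and in all lifts. It is \emph{stagewise} if $W_c=\diag(W_{c,0},\dots,W_{c,N-1})$ for all $c$.

\begin{remark}\label{rem:same}\rm
Suppose that the tuning is stagewise, the penalty is of smoothing type, only the states are constrained, and each channel has $F_c=0$ or $D_c=0$. Minimizing over $\hat d$ turns \eqref{eq:cost}--\eqref{eq:constr} into the PMHE1 problem of \cite{FFS24}, with $\Pi^{[i]}_{t-N/t-1}=(P^{[i]})^{-1}$ and
\[
Q^{[i]}_{k/t-1}=\kappa^{-1}I+\sum_{i(c)=i}F_cW_{c,t-1-k}^{-1}F_c^T,\qquad
R^{[i]}_{k/t-1}=\kappa^{-1}I+\sum_{i(c)=i}D_cW_{c,t-1-k}^{-1}D_c^T.
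\]
\end{remark}

\subsection{Choice of the weights}

Define
\[
E_0=\begin{bmatrix}I&-\bF\\0&-\bD\end{bmatrix},\qquad
E_1=\begin{bmatrix}\bA^*&0\\ \bC^*&0\end{bmatrix},\qquad b=\|E_1\|.
\]
For $a\in\mathbb C$, the space $\mathcal K(a)=\ker(E_0-aE_1)$ consists of the complex pairs $(x,u)$ with
\[
x=a\bA^*x+\bF u,\qquad a\bC^*x+\bD u=0.
\]
Such a pair describes a motion of the disconnected subsystems whose state $h$ steps ago was $a^hx$ and whose past outputs all vanish.

\begin{definition}
A compact set $\mathbb A\subset\mathbb C$ is \emph{certified} if there is a Hermitian matrix $X=\diag(X_c)>0$, with one block per channel, such that
\begin{equation}\label{eq:lmi}
\|\bG x\|_X^2<\|u\|_X^2\qquad\text{for all }a\in\mathbb A\text{ and }0\ne(x,u)\in\mathcal K(a).
\end{equation}
\end{definition}

For a single point $a$, condition \eqref{eq:lmi} is an LMI in $X$.

\begin{lemma}\label{lem:point}
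Suppose that every point of the closed unit disc is certified. Then there are $r>1$, $\epsilon>0$, $\theta\in(0,1)$ and a Borel function $X(a)=\diag(X_c(a))>0$ with finitely many values such that, for all $|a|\le r$ and all $\xi=(x,u)$,
\begin{equation}\label{eq:point}
\|\bG x\|^2_{X(a)}+2\epsilon\|x\|^2\le\theta\|u\|^2_{X(a)}+\|(E_0-aE_1)\xi\|^2 .
\end{equation}
If every circle $|a|=s$, $0\le s\le1$, is certified, then $X(a)$ can be taken to depend only on $|a|$.
\end{lemma}

Choose a positive integer $\beta\ge r^2b^2/\epsilon$. Let $\mu$ be the probability measure on $|a|\le r$ with density $\frac{\beta}{\pi r^2}(1-|a|^2/r^2)^{\beta-1}$, and put
\[
\omega_h=\binom{h+\beta}{h}r^{-2h},\qquad h\ge0 .
\]
We define the weights through their quadratic forms on real vectors:
\begin{equation}\label{eq:W}
\|(d_0,\dots,d_{N-1})\|^2_{W_c}=\int\Big\|\sum_{h=0}^{N-1}\omega_h\bar a^{\,h}d_h\Big\|^2_{X_c(a)}d\mu(a).
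\end{equation}
They are positive definite. If $X(a)$ depends only on $|a|$, they are stagewise, because $\mu$ is rotation invariant. If $X$ is constant and real, then $W_{c,h}=\omega_hX_c$ by \eqref{eq:moments} below. The index $h$ is the age of a sample. For large $\beta$, the sequence $\omega_h$ first \emph{increases} with age and only later decays, so the most recent estimates of a neighbor receive little weight.

\section{Convergence properties}

\begin{definition}
A tuning is \emph{uniformly convergent} on a class of lifts if there are $c_0>0$ and $\lambda\in(0,1)$ with the following property. For every lift in the class, all closed convex constraint sets, every trajectory that satisfies the constraints and all initial guesses, each local problem has a unique solution, and for $t\ge N$
\begin{equation}\label{eq:conv}
\|\mathbf e_{t/t}\|^2\le c_0\lambda^t\sum_{k<N}\|\mathbf e_{k/N-1}\|^2+c_0\sum_{k<t}\lambda^{t-k}\big(\|\mathbf w_k\|^2+\|\mathbf v_k\|^2\big).
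\end{equation}
\end{definition}

The next lemma converts \eqref{eq:point} into an inequality over a finite window. We write $\|\{u_h\}\|_W^2=\sum_c\|(u_{c,0},\dots,u_{c,N-1})\|^2_{W_c}$.

\begin{lemma}\label{lem:window}
Assume \eqref{eq:point} and define the weights by \eqref{eq:W}. For any $N\ge1$ and any real vectors $x_0,\dots,x_N$ and $u_0,\dots,u_{N-1}$, set
\[
\eta_h=(x_h-\bA^*x_{h+1}-\bF u_h,\ -\bC^*x_{h+1}-\bD u_h).
\]
Then
\begin{equation}\label{eq:window}
\|\{\bG x_h\}\|_W^2+\epsilon\sum_{h<N}\omega_h\|x_h\|^2
\le\theta\|\{u_h\}\|_W^2+2\sum_{h<N}\omega_h\|\eta_h\|^2+2b^2\omega_{N-1}\|x_N\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lower}
If some point of the closed unit disc is not certified, then for every $\Gamma$ there is a lift on which no distributed estimator has gain $\Gamma$. If some circle $|a|=s\le1$ is not certified, the same holds for a switching lift.
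\end{lemma}

These lemmas yield the main result, which needs no assumption on the partitioned system.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[I)] The following statements are equivalent.
\begin{enumerate}[(a)]
\item For some $\Gamma$, every lift admits a distributed estimator with gain $\Gamma$.
\item Every point of the closed unit disc is certified.
\item Some tuning, with the filtering penalty, is uniformly convergent on all lifts.
\end{enumerate}
\item[II)] The following statements are equivalent.
\begin{enumerate}[(a)]
\item For some $\Gamma$, every switching lift admits a distributed estimator with gain $\Gamma$.
\item Every circle $|a|=s$, $0\le s\le1$, is certified.
\item Some stagewise tuning, with the filtering penalty, is uniformly convergent on all switching lifts.
\end{enumerate}
\end{itemize}
In both cases, under (b), one can use the weights \eqref{eq:W} together with
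\begin{equation}\label{eq:tuning}
P^{[i]}=\epsilon I,\qquad \kappa=\frac2\theta\max_h\omega_h,\qquad\text{and any $N$ such that }2b^2\omega_{N-1}\le\theta\epsilon .
\end{equation}
\end{theorem}

Since $\omega_h\to0$, all sufficiently long horizons are admissible. The smoothing penalty can be kept under the following assumption.

\begin{assumption}[autonomous zero dynamics]\label{ass:zero}
Regard each subsystem, without disturbances, as driven by free channel inputs. If it starts from the zero state and its output is identically zero, then its state is identically zero.
\end{assumption}

This holds, for example, when the transfer matrix from the coupling inputs of each subsystem to its output is left invertible.

\begin{theorem}\label{th:original}
Under Assumption~\ref{ass:zero}, both equivalences in Theorem~\ref{th:main} remain true with the smoothing penalty in (c). If moreover each channel has $F_c=0$ or $D_c=0$, then condition II(b) implies that the PMHE1 problem of \cite{FFS24}, with a suitable horizon and the weights of Remark~\ref{rem:same}, satisfies \eqref{eq:conv} on all switching lifts.
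\end{theorem}

\subsection{Simpler conditions and the quality of a partition}

The first corollary compares the size of the coupling with a number computed from the separate subsystems.

\begin{corollary}\label{cor:norm}
Let $\tilde\bC=0$ and use the node channels $\bF=I$, $\bD=0$, $\bG=\tilde\bA$. The statements of Theorem~\ref{th:main}(II) hold if
\[
\|\tilde\bA\|<\min\big\{\|(I-aA^{[i]})x\|:\ 1\le i\le M,\ |a|\le1,\ \|x\|=1,\ aC^{[i]}x=0\big\}.
\]
\end{corollary}

For couplings of rank one the LMI can be solved explicitly. Let $A_{ij}=\delta_{ij}F^{[i]}G^{[j]}$ and $C_{ij}=\delta_{ij}D^{[i]}G^{[j]}$, with scalars $\delta_{ij}$, columns $F^{[i]},D^{[i]}$ and rows $G^{[j]}$. Use edge channels carrying the signals $G^{[j]}x^{[j]}$. For a nonempty compact subset $\mathbb A$ of the closed unit disc, define
\[
g_i(\mathbb A)=\max\big\{|G^{[i]}x|:\ a\in\mathbb A,\ |u|\le1,\ x=aA^{[i]}x+F^{[i]}u,\ aC^{[i]}x+D^{[i]}u=0\big\}.
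\]

\begin{corollary}\label{cor:perron}
Let the couplings have this form and let the pairs $(A^{[i]},C^{[i]})$ be detectable. Then $\mathbb A$ is certified if and only if the matrix with entries $g_i(\mathbb A)|\delta_{ij}|$ has spectral radius less than one.
\end{corollary}

Suppose also that each transfer function from $u$ to the local output is nonzero. Then $g_i(\{a\})=0$ unless $1/a$ is a zero of subsystem $i$, possibly at infinity. On fixed lifts, the only obstacles are therefore zeros of modulus at least one that are \emph{shared by all subsystems of a directed cycle}. Under switching, zeros of equal modulus already interact.

\subsection{Comparison with earlier conditions}

For $N\ge2$, evaluate the test $\mathcal M_{i,1}\ge0$ of \cite[Lemma~1]{FFS24} on the sequence $(a^{N-1}x,\dots,ax,x)$. This gives the non-strict form of \eqref{eq:lmi} on the whole disc, for the node channels $u_i=(\tilde A^{[i]}\bx,\tilde C^{[i]}\bx)$ and the blocks $X_i=\diag(Q^{[i]},R^{[i]})^{-1}$. Up to strictness, that test therefore implies ours.

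The gap between the two is unbounded. Take two identical subsystems with
\begin{equation}\label{eq:example}
A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad
F=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad
C=\begin{bmatrix}1&-4&4\end{bmatrix},\quad
G=\begin{bmatrix}0&1&-2\end{bmatrix},
\end{equation}
coupled by $A_{12}=A_{21}=\delta FG$, $\delta\ne0$, and $\tilde\bC=0$. The connected lifts are the directed rings of even length. With $a$ denoting the unit delay, the transfer functions from the coupling input to $z=Gx$ and to $y$ are
\[
H_z(a)=a^2(1-2a),\qquad H_y(a)=a(1-2a)^2 .
\]
We also compare with observers that transmit only a current estimate and never revise it:
\begin{equation}\label{eq:obs}
\hat z=H_z\tilde u+L_i(y-H_y\tilde u),\qquad i=1,2 .
\end{equation}
Here $\tilde u_t$ is $\delta$ times the neighbor's $\hat z_t$, and $L_1,L_2$ are causal, stable, linear time-invariant filters. This class contains the locally stable Luenberger observers and stationary Kalman filters driven by the local innovation.

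\begin{proposition}\label{prop:example}
For the system \eqref{eq:example}:
\begin{enumerate}[(i)]
\item for every $\delta$, the PMHE1 problem of \cite{FFS24} has a horizon and weights for which \eqref{eq:conv} holds on all lifts, under all closed convex state constraints;
\item for $|\delta|\ge\sqrt3$, the test of \cite[Lemma~1]{FFS24} fails for all $N$, $Q^{[i]}$ and $R^{[i]}$;
\item for $|\delta|>4/3$, every observer \eqref{eq:obs} is unstable on all sufficiently long rings.
\end{enumerate}
\end{proposition}

\section{Algorithmic summary}

\noindent\textbf{Offline design.} This step involves only the original $M$ subsystems.
\begin{itemize}
\item Cover the closed unit disc by finitely many regions, on each of which one multiplier satisfies \eqref{eq:point}. Use annuli if stagewise weights are wanted.
\item Compute $W_c$ from \eqref{eq:W}, and $P^{[i]}$, $\kappa$ and $N$ from \eqref{eq:tuning}.
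\end{itemize}
\textbf{Online estimation.} The initial guesses are sent downstream. Then, at each $t\ge N$, every subsystem
\begin{itemize}
\item forms the signals $\tilde u_{c,k}$ from the windows it has received;
\item solves \eqref{eq:cost}--\eqref{eq:constr}, and stores $\hat x_{t/t}$ for the initial penalty of time $t+N$;
\item sends $\hat x_{t-N+1/t},\dots,\hat x_{t/t}$ to the subsystems that it drives.
\end{itemize}
No covariance is transmitted or updated.

\section{Discussion and conclusions}

For estimation with a bounded gain on all lifts, exchanging revised windows of local estimates is as powerful as forwarding every measurement. It remains so when hard convex constraints are imposed. Treating the neighbors' errors as uncorrelated in time, as stagewise weights do, suffices whenever the network can be estimated under arbitrary rewiring.

The necessity statements concern the family of all lifts, and they do not exclude a good estimator designed for one particular plant. They use the directions and the timing of Model~1, so they do not cover schemes that send messages upstream or use a neighbor's measurement without delay. The tuning \eqref{eq:tuning} is not claimed to minimize the gain, and its horizon may be long. We do not know whether Assumption~\ref{ass:zero} can be removed from Theorem~\ref{th:original}.

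\appendix
\section{Auxiliary results}

The following facts are known. Short proofs are included for completeness.

\begin{lemma}[Finsler]\label{lem:finsler}
Let the matrix $E(a)$ depend continuously on $a$ in a compact set. Let $q$ be a Hermitian form that is positive definite on every $\ker E(a)$. Then, for some $\tau>0$, the form $q(\xi)+\tau\|E(a)\xi\|^2$ is positive definite for all $a$.
\end{lemma}
Otherwise there are unit vectors $\xi_n$ and points $a_n$ with $q(\xi_n)+n\|E(a_n)\xi_n\|^2\le0$. A limit point contradicts the hypothesis.

\begin{lemma}\label{lem:proj}
If $\hat\chi$ is the point of least norm in a closed convex subset of a Euclidean space, then $\|\chi-\hat\chi\|\le\|\chi\|$ for every $\chi$ in the subset.
\end{lemma}
This follows from the optimality condition $\langle\hat\chi,\chi-\hat\chi\rangle\ge0$.

\begin{lemma}[after \cite{Eg}]\label{lem:dil}
Let $K_\ell$ be contractions on $\mathbb C^m$, let $L\ge1$, and let $V\phi=(\phi,0,\dots,0)\in(\mathbb C^m)^{L+1}$. There are unitary matrices $U_\ell$ such that $V^HU_{\ell_d}\cdots U_{\ell_1}V=K_{\ell_d}\cdots K_{\ell_1}$ for all words of length $d\le L$.
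\end{lemma}
For a contraction $K$ use the unitary map
\[
(z_0,\dots,z_L)\mapsto\big(Kz_0+(I-KK^H)^{1/2}z_L,\ (I-K^HK)^{1/2}z_0-K^Hz_L,\ z_1,\dots,z_{L-1}\big).
\]
Starting from $V\phi$, the last component is zero before each of the first $L$ steps.

\begin{lemma}[cf.\ \cite{MS}]\label{lem:net}
Let $\mathcal N$ be a $\sigma$-net of least cardinality in a unitary group, for the spectral norm. For each unitary $U$ there is a permutation $\pi$ of $\mathcal N$ with $\|\pi(g)-Ug\|\le2\sigma$ for all $g\in\mathcal N$.
\end{lemma}
For $S\subset\mathcal N$, let $S'$ consist of the points of $\mathcal N$ within $2\sigma$ of $US$. Then $U(\mathcal N\setminus S)\cup S'$ is a $\sigma$-net, so $|S'|\ge|S|$. Hall's marriage theorem gives $\pi$.

\begin{lemma}\label{lem:gauss}
Let $\gamma$ be a real standard Gaussian vector, let $S,Y$ be matrices, and let $Y\gamma_0=0$ with $\gamma_0\ne0$. Then $\mathbb E\|S\gamma-f(Y\gamma)\|^2\ge\|S\gamma_0\|^2/\|\gamma_0\|^2$ for every Borel map $f$.
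\end{lemma}
Condition on the component of $\gamma$ orthogonal to $\gamma_0$. This fixes $Y\gamma$, while the coordinate of $\gamma$ along $\gamma_0/\|\gamma_0\|$ remains standard Gaussian.

\section{Proofs}

\pf{Lemma~\ref{lem:point}}
Let $X$ certify a compact set $\mathbb A$. Apply Lemma~\ref{lem:finsler} and replace $X$ by $X/\tau$. The form
\[
\|u\|_X^2-\|\bG x\|_X^2+\|(E_0-aE_1)\xi\|^2
\]
is then positive definite for $a\in\mathbb A$. By continuity and compactness, \eqref{eq:point} holds with this $X$, and with some $\epsilon>0$ and $\theta\in(0,1)$, on an open neighborhood of $\mathbb A$. If $\mathbb A$ is a circle, the neighborhood can be taken rotation invariant.

Finitely many such neighborhoods cover the closed unit disc, and hence also a closed disc of radius $r>1$. Let $X(a)$ be the multiplier of the first neighborhood that contains $a$. Take the least $\epsilon$ and the largest $\theta$.\eop

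\pf{Lemma~\ref{lem:window}}
Rotation invariance and the Beta integral give
\begin{equation}\label{eq:moments}
\int a^h\bar a^{\,l}\,d\mu=0\quad(h\ne l),\qquad \int|a|^{2h}d\mu=r^{2h}\frac{h!\,\beta!}{(h+\beta)!}=\frac1{\omega_h}.
\end{equation}
Put $\xi_h=(x_h,u_h)$ for $h<N$ and $\xi_h=0$ for $h\ge N$, and let $f(a)=\sum_h\omega_h\bar a^{\,h}\xi_h$. By \eqref{eq:moments},
\begin{gather*}
\int\|E_0f\|^2d\mu=\sum_h\omega_h\|E_0\xi_h\|^2,\qquad
\int\|aE_1f\|^2d\mu=\sum_h\frac{\omega_h^2}{\omega_{h+1}}\|E_1\xi_h\|^2,\\
\int(E_0f)^H(aE_1f)\,d\mu=\sum_h\omega_h(E_0\xi_h)^TE_1\xi_{h+1}.
\end{gather*}
With $\omega_{-1}=0$, these identities combine to
\begin{equation}\label{eq:identity}
\int\|(E_0-aE_1)f\|^2d\mu=\sum_h\omega_h\|E_0\xi_h-E_1\xi_{h+1}\|^2
+\sum_h\omega_h\Big(\frac{\omega_h}{\omega_{h+1}}-\frac{\omega_{h-1}}{\omega_h}\Big)\|E_1\xi_h\|^2 .
\end{equation}
Since $\omega_{h-1}/\omega_h=r^2h/(h+\beta)$, the bracket equals
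\[
\frac{r^2\beta}{(h+\beta)(h+\beta+1)}\le\frac{r^2}\beta .
\]
Also $\|E_1\xi_h\|\le b\|x_h\|$. By the choice of $\beta$, the last sum in \eqref{eq:identity} is at most $\epsilon\sum_{h<N}\omega_h\|x_h\|^2$.

Now insert $\xi=f(a)$ in \eqref{eq:point} and integrate. Using \eqref{eq:W}, \eqref{eq:moments} and the last bound, we get
\[
\|\{\bG x_h\}\|_W^2+\epsilon\sum_{h<N}\omega_h\|x_h\|^2\le\theta\|\{u_h\}\|_W^2+\sum_{h<N}\omega_h\|E_0\xi_h-E_1\xi_{h+1}\|^2 .
\]
The vector $E_0\xi_h-E_1\xi_{h+1}$ equals $\eta_h$ for $h<N-1$. For $h=N-1$ it equals $\eta_{N-1}+E_1(x_N,0)$, whose squared norm is at most $2\|\eta_{N-1}\|^2+2b^2\|x_N\|^2$. This proves \eqref{eq:window}.\eop

\pf{Lemma~\ref{lem:lower}}
Let $\mathbb A$ be a point of modulus $s\le1$, or the circle of radius $s\le1$, that is not certified. We construct a layered lift in which a disturbance enters the first layer and causes an error of fixed size in each of many later layers.

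\smallskip\emph{Step 1: duality.}
Consider the tuples $(u_cu_c^H-G_cxx^HG_c^T)_c$, where $(x,u)$ ranges over the unit vectors of the spaces $\mathcal K(a)$, $a\in\mathbb A$. They form a nonempty compact set. Suppose that its convex hull missed the closed cone of tuples of negative semidefinite matrices. Strict separation would then give blocks $X_c\ge0$ satisfying \eqref{eq:lmi}. Adding a small multiple of the identity would certify $\mathbb A$. Hence some finite convex combination of the tuples lies in the cone.

Multiply the vectors of this combination by the square roots of their coefficients, and use them as the $m$ columns of matrices $\sx$ and $\su=(\su_c)_c$. Put the corresponding points $a$ on the diagonal of $\Lambda=s\Theta$. Here $\Theta$ is diagonal and unitary, and it is a multiple of the identity if $\mathbb A$ is a point. Since $\su_c\su_c^H\le(G_c\sx)(G_c\sx)^H$, there are contractions $K_c$, namely $(G_c\sx)^\dagger\su_c$ with $\dagger$ the pseudoinverse, such that
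\begin{equation}\label{eq:dual}
\sx=\bA^*\sx\Lambda+\bF\su,\qquad \bC^*\sx\Lambda+\bD\su=0,\qquad \su_c=G_c\sx K_c .
\end{equation}
The last identity shows that $\sx\ne0$, because $\sx$ and $\su$ are not both zero.

\smallskip\emph{Step 2: the lift.}
Fix integers $L,T\ge1$ and $\sigma\in(0,1)$. For each letter $\ell=(c,h)$ with $0\le h<L+T$, put $K_\ell=\Theta^{-h}K_c\Theta^h$. By \eqref{eq:dual},
\begin{equation}\label{eq:feed}
G_c\sx\Lambda^hK_{(c,h)}=\su_c\Lambda^h .
\end{equation}
Let $V$ and $U_\ell$ be given by Lemma~\ref{lem:dil}. Let $\mathcal N$ and the permutations $\pi_\ell$ be given by Lemma~\ref{lem:net} for the matrices $U_\ell$.

The replicas are the pairs $(l,g)$, where $g\in\mathcal N$ and the layer $l$ is an integer modulo $3(L+T)$. At time $k$, channel $c$ of replica $(l,g)$ is fed by replica $(l-1,\pi_{(c,h)}(g))$. Here $h=T+l-1-k$ if $1\le l\le L$ and $k<T+l$, and $h=0$ otherwise. This defines a switching lift. If $\mathbb A$ is a point, then $K_{(c,h)}$ does not depend on $h$. In that case we choose $\pi_{(c,h)}$ independent of $h$, and the lift is fixed.

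Below, the constants in $O(\cdot)$ may depend on $L$, $T$ and the data in \eqref{eq:dual}, but not on $\sigma$ or $|\mathcal N|$.

\smallskip\emph{Step 3: a random input.}
Let $\zeta\in(\mathbb C^m)^{L+1}$ have independent standard Gaussian real and imaginary parts. Set
\begin{align*}
\bx_0^{(l,g)}&=\re(\sx\Lambda^{T+l}V^Hg\zeta),&&0\le l\le L,\\
(\mathbf w_k^{(0,g)},\mathbf v_k^{(0,g)})&=\re\big((\bF\su,\bD\su)\Lambda^{T-1-k}V^Hg\zeta\big),&&0\le k<T,
\end{align*}
and set all other initial states and disturbances to zero. Then add $\sqrt\sigma\,\nu$ to the measurement noise of all replicas at the times $k<L+T$, where $\nu$ is an independent real standard Gaussian vector.

For every matrix $B$ one has $\mathbb E\|\re(B\zeta)\|^2=\|B\|_F^2$. Put $S_T=\sum_{h<T}s^{2h}\ge1$. The expectation of the bracket in \eqref{eq:gain} is then at most
\begin{equation}\label{eq:input}
|\mathcal N|\Big((L+1)s^{2T}\|\sx\|_F^2+S_T\big(\|\bF\su\|_F^2+\|\bD\su\|_F^2\big)+O(\sigma)\Big).
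\end{equation}
Nonzero states advance by at most one layer per step. Hence the layers $-1,\dots,-(L+T)$ are at rest up to time $L+T$.

\smallskip\emph{Step 4: a direction that a replica cannot see.}
Fix a replica $(l,g)$ with $0\le l\le L$, and a unit vector $\phi\in\mathbb C^m$. Run the lift with $\zeta=g^{-1}V\phi$ and $\nu=0$. Going upstream through the letters $\ell_1,\dots,\ell_d$, with $d\le l$, one reaches a replica $(l',g')$ with $l'=l-d$ and $\|g'-U_{\ell_d}\cdots U_{\ell_1}g\|\le2d\sigma$. By Lemma~\ref{lem:dil},
\[
V^Hg'\zeta=\psi+O(\sigma),\qquad \psi=K_{\ell_d}\cdots K_{\ell_1}\phi .
\]
We claim that, for all such words,
\begin{equation}\label{eq:claim}
\bx_k^{(l',g')}=\re(\sx\Lambda^{T+l'-k}\psi)+O(\sigma)\quad(k\le T+l'),\qquad
\mathbf y_k^{(l',g')}=O(\sigma)\quad(k<T+l').
\end{equation}
The formula for the state holds at $k=0$. Assume it at time $k$, let $k<T+l'$, and put $h=T+l'-1-k$.

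If $l'\ge1$, channel $c$ is fed by the replica of the word extended by $(c,h)$. By the induction hypothesis and \eqref{eq:feed}, its input is $\re(\su_c\Lambda^h\psi)+O(\sigma)$. If $l'=0$, the inputs vanish, and the disturbances of Step~3 contribute the same terms to the state and output equations. In both cases \eqref{eq:dual} gives
\begin{align*}
\bx_{k+1}^{(l',g')}&=\re\big((\bA^*\sx\Lambda+\bF\su)\Lambda^h\psi\big)+O(\sigma)=\re(\sx\Lambda^h\psi)+O(\sigma),\\
\mathbf y_k^{(l',g')}&=\re\big((\bC^*\sx\Lambda+\bD\su)\Lambda^h\psi\big)+O(\sigma)=O(\sigma).
\end{align*}
This proves \eqref{eq:claim}.

Now let $t=T+l-h$ with $0\le h<T$. By Definition~\ref{def:est}, the estimates of replica $(l,g)$ at time $t$ use only outputs of replicas $d$ steps upstream at times $k<T+l-d$. There are $O(1)$ such outputs. They are $O(\sigma)$ for $d\le l$, by \eqref{eq:claim}, and they vanish for $d>l$, by Step~3. They can thus be cancelled exactly by $\sqrt\sigma\,\nu_0$, for some $\nu_0$ with $\|\nu_0\|^2=O(\sigma)$. This does not change any state.

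Apply Lemma~\ref{lem:gauss} to the real Gaussian vector $(\zeta,\nu)$ and the direction $(g^{-1}V\phi,\nu_0)$. We obtain
\[
\mathbb E\big\|\bx_t^{(l,g)}-\hat\bx_t^{(l,g)}\big\|^2\ge\|\re(\sx\Lambda^h\phi)\|^2-O(\sigma).
\]
The left side does not depend on $\phi$. Taking for $\phi$ a leading right singular vector of $\sx\Theta^h$, or $\sqrt{-1}$ times it, makes the first term on the right at least $s^{2h}\|\sx\|^2/2$.

\smallskip\emph{Step 5: conclusion.}
Suppose that each of these lifts has a distributed estimator with gain $\Gamma$. Take expectations in \eqref{eq:gain}, sum the last bound over $l$, $g$ and $h$, and use \eqref{eq:input}. Dividing by $|\mathcal N|S_T$ and letting $\sigma\to0$ gives
\[
\tfrac12(L+1)\|\sx\|^2\le\Gamma^2\Big((L+1)\frac{s^{2T}}{S_T}\|\sx\|_F^2+\|\bF\su\|_F^2+\|\bD\su\|_F^2\Big).
\]
Since $s^{2T}/S_T\le1/T$, the first term on the right vanishes as $T\to\infty$. Letting $L\to\infty$ afterwards contradicts $\sx\ne0$.\eop

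\pf{Theorem~\ref{th:main}}
In both parts, (a)$\Rightarrow$(b) is Lemma~\ref{lem:lower}.

(b)$\Rightarrow$(c). Use Lemma~\ref{lem:point}, \eqref{eq:W} and \eqref{eq:tuning}. In part II the tuning is stagewise. The local problems at time $t$ together minimize a squared Euclidean norm of
\[
\hat\chi=(\hat\bx_{t-N}-\bar\bx_{t-N},\hat{\mathbf d},\hat{\mathbf w},\hat{\mathbf v})
\]
over a closed convex set. This set contains the true point $\chi=(\bx_{t-N}-\bar\bx_{t-N},\mathbf d,\mathbf w,\mathbf v)$, where $\mathbf d=\mathbf u-\tilde{\mathbf u}$. The solution therefore exists and is unique.

Define
\[
\bar{\mathbf e}_k=\bx_k-\bar\bx_k,\qquad
Y_t=\sum_\alpha\|\{\bG\mathbf e^\alpha_{t-h/t}\}\|_W^2,\qquad
\Omega_t=\sum_{k=t-N}^{t-1}\big(\|\mathbf w_k\|^2+\|\mathbf v_k\|^2\big).
\]
We have $d^\alpha_{c,k}=G_c\mathbf e^{\pi_c(\alpha)}_{k/t-1}$. As $\pi_c$ is a permutation, the cost of $\mathbf d$ equals $Y_{t-1}$. For a stagewise tuning this identity holds stage by stage, so it remains true on switching lifts.

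In each replica put $x_h^\alpha=\mathbf e^\alpha_{t-h/t}$ and $u_h^\alpha=(\mathbf d-\hat{\mathbf d})^\alpha_{t-1-h}$. Subtracting \eqref{eq:constr} from the equations of the lift shows that the residual $\eta_h^\alpha$ of Lemma~\ref{lem:window} is $(\mathbf w-\hat{\mathbf w},\mathbf v-\hat{\mathbf v})^\alpha_{t-1-h}$. Let $P$ be the block-diagonal matrix of the initial weights. Lemma~\ref{lem:proj} now reads
\begin{equation}\label{eq:opt}
\sum_\alpha\Big(\|x_N^\alpha\|_P^2+\|\{u_h^\alpha\}\|_W^2+\kappa\sum_{h<N}\|\eta_h^\alpha\|^2\Big)\le\|\bar{\mathbf e}_{t-N}\|_P^2+Y_{t-1}+\kappa\Omega_t .
\end{equation}
The derivation of \eqref{eq:opt} used neither \eqref{eq:tuning} nor the type of the initial penalty.

By \eqref{eq:tuning}, the right side of \eqref{eq:window}, summed over the replicas, is at most $\theta$ times the left side of \eqref{eq:opt}. Since $\omega_0=1$ and $\bar{\mathbf e}_t=\mathbf e_{t/t}$, we get
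\[
Y_t+\epsilon\|\bar{\mathbf e}_t\|^2\le\theta\big(Y_{t-1}+\epsilon\|\bar{\mathbf e}_{t-N}\|^2+\kappa\Omega_t\big),\qquad t\ge N .
\]
Let $\lambda=\theta^{1/N}$. Multiply by $\lambda^{-t}$ and sum over $t=N,\dots,T$, using $\theta\lambda^{-t}\le\lambda^{-k}$ for $k\ge t-N$. After cancellation,
\[
\epsilon\lambda^{-T}\|\mathbf e_{T/T}\|^2\le\lambda^{1-N}Y_{N-1}+\epsilon\sum_{k<N}\lambda^{-k}\|\mathbf e_{k/N-1}\|^2+\kappa N\sum_{k<T}\lambda^{-k}\big(\|\mathbf w_k\|^2+\|\mathbf v_k\|^2\big).
\]
Finally $Y_{N-1}\le\max_c\|W_c\|\,\|\bG\|^2\sum_{k<N}\|\mathbf e_{k/N-1}\|^2$. This proves \eqref{eq:conv}, with constants independent of the lift and of the constraint sets.

(c)$\Rightarrow$(a). Run the algorithm without constraints and with zero initial guesses. Put $\hat\bx_t=0$ for $t<N$ and $\hat\bx_t=\hat\bx_{t/t}$ afterwards. By induction on $t$, this is a distributed estimator. The transition matrices of all lifts have norm at most $\|\bA^*\|+\|\bF\|\|\bG\|$. Hence $\sum_{k<N}\|\bx_k\|^2$ is bounded by a fixed multiple of the bracket in \eqref{eq:gain}. Summing \eqref{eq:conv} over $t$ gives \eqref{eq:gain}.\eop

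\pf{Theorem~\ref{th:original}}
Only (b)$\Rightarrow$(c) needs a new argument. We keep the weights \eqref{eq:W} and choose $N$, $P^{[i]}$ and $\kappa$ differently.

Fix a subsystem. Let $\mathcal V_h$ be the space of states from which some input makes the first $h$ outputs zero. These spaces decrease and each determines the next, so $\mathcal V_h=\mathcal V$ is constant for $h\ge n_i$. This is the weakly unobservable subspace \cite{TSH}. Each $z\in\mathcal V$ has a successor in $\mathcal V$ that is reached with zero output. The difference of two such successors lies on an infinite zero-output trajectory from the origin, so it vanishes by Assumption~\ref{ass:zero}. The successor is therefore $Zz$ for a linear map $Z$ of $\mathcal V$.

Let $\Pi$ be the spectral projector of $Z$ for the eigenvalues of modulus less than one. If $z\ne0$ and $\Pi z=0$, then $Z^kz\not\to0$. Hence, for each $z\ne0$, the quantity
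\[
J\|\Pi z\|^2+\epsilon\sum_{k=1}^J\|Z^kz\|^2
\]
increases to infinity with $J$. By compactness of the unit sphere, for some $J$ it is at least $(2b^2+1)\|z\|^2$, for all $z$ and all subsystems. Define $\|z\|^2_{P_0}=J\sum_{k\ge0}\|Z^k\Pi z\|^2$ on $\mathcal V$, and extend $P_0$ to a positive semidefinite matrix on $\mathbb R^{n_i}$. Then
\begin{equation}\label{eq:P0}
(2b^2+1)\|z\|^2\le\|z\|_{P_0}^2-\|Zz\|_{P_0}^2+\epsilon\sum_{k=1}^J\|Z^kz\|^2,\qquad z\in\mathcal V .
\end{equation}

Take $N\ge J+\max_in_i$ so large that $\omega_h$ is nonincreasing for $h\ge N-J$. Let $P$ be block diagonal with the blocks $\omega_{N-1}P_0$. Consider sequences as in Lemma~\ref{lem:window} with all $\eta_h=0$. In each subsystem they satisfy $x_h\in\mathcal V$ for $h\ge N-J$, so $x_{N-k}=Z^kx_N$ for $k\le J$. Combining \eqref{eq:window} with $\omega_{N-1}$ times \eqref{eq:P0} gives
\[
\|x_N\|_P^2+\|\{u_h\}\|_W^2-\|x_{N-1}\|_P^2-\|\{\bG x_h\}\|_W^2\ \ge\ (1-\theta)\|\{u_h\}\|_W^2+\omega_{N-1}\|x_N\|^2 .
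\]
Such sequences are determined by $x_N$ and the $u_h$. The left side is therefore positive definite on the subspace $\eta=0$. It remains so after a small multiple of the identity is added to $P$, which makes $P>0$.

By Lemma~\ref{lem:finsler}, adding $\kappa\sum_h\|\eta_h\|^2$ with $\kappa$ large makes this form positive definite on all sequences. Consequently there are $\theta'\in(0,1)$ and $\epsilon'>0$ such that
\[
\|x_{N-1}\|_P^2+\|\{\bG x_h\}\|_W^2+\epsilon'\|x_0\|^2\le\theta'\Big(\|x_N\|_P^2+\|\{u_h\}\|_W^2+\kappa\sum_{h<N}\|\eta_h\|^2\Big).
\]
Sum over the replicas and use \eqref{eq:opt}, where now $\bar{\mathbf e}_{t-N}=\mathbf e_{t-N/t-1}$. The quantity $Y'_t=Y_t+\|\mathbf e_{t-N+1/t}\|_P^2$ satisfies
\[
Y'_t+\epsilon'\|\mathbf e_{t/t}\|^2\le\theta'(Y'_{t-1}+\kappa\Omega_t).
\]
Iteration gives \eqref{eq:conv} with $\lambda=\theta'$. The last assertion follows from Remark~\ref{rem:same}.\eop

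\pf{Corollary~\ref{cor:norm}}
A nonzero pair in $\mathcal K(a)$ has $u=(I-a\bA^*)x$, $a\bC^*x=0$ and $x\ne0$. For $|a|\le1$, the hypothesis gives $\|\tilde\bA x\|<\|u\|$. Thus $X=I$ certifies the whole disc.\eop

\pf{Corollary~\ref{cor:perron}}
By detectability, the matrix $(I-aA^{[i]},aC^{[i]})$ has full column rank for $|a|\le1$. Hence $g_i=g_i(\mathbb A)$ is finite and attained, and a local kernel vector with zero inputs is zero.

Let $X_{ij}>0$ be the multiplier of the edge $(j,i)$. All sums below run over edges. Condition \eqref{eq:lmi} splits into the local inequalities
\[
\Big(\sum_kX_{ki}\Big)|G^{[i]}x|^2<\sum_jX_{ij}|u_{ij}|^2 ,
\]
in which the effective input of subsystem $i$ is $\sum_j\delta_{ij}u_{ij}$. By the Cauchy--Schwarz inequality and its equality case, these are equivalent to
\begin{equation}\label{eq:scalar}
\vartheta:=\max_i\ g_i^2\Big(\sum_kX_{ki}\Big)\Big(\sum_j\frac{\delta_{ij}^2}{X_{ij}}\Big)<1 .
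\end{equation}

Let $\varrho$ be the spectral radius in the statement, and suppose first that $\varrho<1$. Choose $\bar g_i>g_i$ so that $B=[\bar g_i|\delta_{ij}|]$ still has $\rho(B)<1$. There are positive vectors $p,q$ with $Bp\le p$ and $B^Tq\le q$. For $X_{ij}=q_iB_{ij}/p_j$, the two sums in \eqref{eq:scalar} are at most $q_i/p_i$ and $p_i/(q_i\bar g_i^2)$. Thus \eqref{eq:scalar} holds.

Conversely, assume \eqref{eq:scalar} and $\varrho>0$. Let $p\ge0$ be a Perron vector, so that $\varrho p_i=g_i\sum_j|\delta_{ij}|p_j$. The Cauchy--Schwarz inequality gives $\varrho^2p_i^2\sum_kX_{ki}\le\vartheta\sum_jX_{ij}p_j^2$. Sum over $i$ and divide by $\sum_{i,j}X_{ij}p_j^2>0$. This yields $\varrho^2\le\vartheta<1$.\eop

\pf{Proposition~\ref{prop:example}}
(i) The local kernel equations give $x=(1,a,a^2)u$ and $a(1-2a)^2u=0$. Hence $Gx=a(1-2a)u=0$, and every circle is certified by Corollary~\ref{cor:perron}. Assumption~\ref{ass:zero} holds because $H_y\ne0$, so Theorem~\ref{th:original} applies.

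(ii) Let $f_i=F^T(Q^{[i]})^{-1}F>0$, and number the subsystems so that $f_1\le f_2$. The test for subsystem~1 requires, for all $z_1,\dots,z_N$,
\[
\sum_{k=1}^{N-1}\Big(\|z_{k+1}-Az_k\|^2_{(Q^{[1]})^{-1}}+\|Cz_k\|^2_{(R^{[1]})^{-1}}\Big)\ge\delta^2f_2\sum_{k=1}^N(Gz_k)^2 .
\]
Take $z_{N-h}=(s_h,s_{h+1},s_{h+2})$ with $s_h=h2^{-h}$. Then $Cz_k=0$, $z_{N-h}-Az_{N-h-1}=Fs_h$ and $Gz_N=-1/2$. Since $\sum_hs_h^2=20/27$, the test forces $\delta^2\le80/27<3$.

(iii) In the absence of noise, $z-\hat z=T_i(u-\tilde u)$, where $T_i=H_z-L_iH_y$ is analytic for $|a|<1$. Whatever $L_i$ is, one has $T_i(0)=T_i(1/2)=0$ and $T_i'(1/2)=-1/2$. The Blaschke product $B(a)=a(2a-1)/(2-a)$ has $B'(1/2)=2/3$. Thus $T_1T_2/B^2$ is analytic in the disc and equals $9/16$ at $a=1/2$. The maximum principle gives $\sup_{|a|<1}|T_1T_2|\ge9/16$.

For $|\delta|>4/3$, the image of the open disc under $\delta^2T_1T_2$ is open and connected, and it contains both $0$ and a point of modulus greater than one. It therefore contains an arc of the unit circle, and hence an $m$-th root of unity for every large $m$. So the characteristic function $1-(\delta^2T_1T_2)^m$ of the ring with $2m$ subsystems has a zero $a_0$ with $0<|a_0|<1$. The error dynamics has the unstable pole $1/a_0$.\eop

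\end{document}
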